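# Sorting by Several Keys at Once: Best-Sequence Learning on Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold on the line can be learned with one mistake if the points are presented in sorted order. We ask what replaces sorting when each point has several coordinates and the order must be fixed before any label is seen. This is the *best sequence* model of Ben-David, Kushilevitz and Mansour (1997).

For $n$ random points in the $d$-dimensional cube, $d\le n$, we show that the best sequence learns decision stumps with $\Theta(\min\{d,\log n\})$ mistakes. Thus, in every fixed dimension, there is one insertion order for which the binary search trees of all the coordinates have bounded rank. For arbitrary point sets this fails already in the plane. An adaptive learner needs only $O(\log d)$ mistakes.

For axis-parallel rectangles on random points in the plane, we show that the best sequence costs between $\Omega(\log\log n)$ and $O((\log n)^{2/3}\log\log n)$ mistakes. The self-directed, best sequence and worst sequence mistake bounds of this class therefore have three different orders of growth.

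**Keywords:** Mistake-Bound, Best Sequence, Rank of Trees, Decision Stumps, Rectangles

## 1. Introduction

In the *mistake-bound* model (Littlestone, 1988), a learner predicts the labels of instances one at a time, sees the true label after each prediction, and pays for its errors. When the set of instances is known in advance, much depends on who orders it. We consider three possibilities:

- In the *self-directed* model (Goldman, Rivest & Schapire, 1993, Goldman & Sloan, 1994), the learner picks each instance after seeing the earlier labels.
- In the *best sequence* model (Ben-David, Kushilevitz & Mansour, 1997), the learner picks the entire order before seeing any label.
- In the *worst sequence* model, from the same paper, an adversary picks the order and announces it.

The optimal numbers of mistakes satisfy $M_{\rm sd}\le M_{\rm best}\le M_{\rm worst}$.

Both ends of this chain have been studied closely. Hanneke, Moran and Shafer (2023) classified the growth rates of $M_{\rm worst}$, and Chase, Hanneke, Moran and Shafer (2025) determined how far it can fall below the on-line bound. A self-directed learner can learn rectangles with four mistakes on any planar set (Devulapalli & Hanneke, 2024), and halfspaces with $O(d\log\log n)$ mistakes on $n$ random points of the sphere (Diakonikolas, Kontonis, Tzamos & Zarifis, 2023).

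Less is known about the middle term. Ben-David, Kushilevitz and Mansour separated it from $M_{\rm sd}$ by a class built for the purpose, and Devulapalli and Hanneke gave a multi-class separation. The standard example in which a fixed order helps is the class of thresholds on the line. There the number of mistakes on a sequence is the rank of the binary search tree that the sequence builds. The worst sequence costs about $\log n$ mistakes, and the sorted sequence costs one.

We ask what remains of this example when every point has $d$ keys, and the target is a threshold on an unknown one of them (a *decision stump*). Can one insertion order keep all $d$ search trees of small rank? Independent random keys look like an unfavorable case. Sorting by one key presents the others in random order, and a subsequence that increases in two keys has only $O(\sqrt n)$ points. We know of no earlier treatment of the question, and of no bound for it below the $O(\log n)$ that holds for every order. (The different problem of minimizing the number of *label queries* for stumps is solved by Black, Larsen, Mazumdar, Saha and So (2025).)

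Our main result is that random points can, in this sense, be sorted by all their keys at once. For stumps on $n$ random points in dimension $2\le d\le n$, with high probability,

$$M_{\rm sd}=O(\log d),\qquad M_{\rm best}=\Theta(\min\{d,\log n\}),\qquad M_{\rm worst}=\Theta(\log n).$$

So adaptivity is not needed to remove the dependence on $n$, but it improves the dependence on $d$ exponentially. Some assumption on the points is necessary, since there are planar sets on which every order costs $\Omega(\log n)$ mistakes.

We then turn to axis-parallel rectangles, where one order must serve all aspect ratios. On $n$ random points in the plane, with high probability,

$$\Omega(\log\log n)\le M_{\rm best}\le O\big((\log n)^{2/3}\log\log n\big).$$

These two bounds do not match, but they place $M_{\rm best}$ strictly between $M_{\rm sd}\le4$ and $M_{\rm worst}=\Theta(\log n)$.

Both upper bounds rest on one observation. A point chosen to make progress in one direction does little harm in another direction if it falls where that direction has already been finely subdivided. We start with very small subdivided regions and let the directions enlarge them for each other.

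Several supporting ideas are borrowed. Treating most of an instance first and then solving the small leftover components follows Beck (1991), and our count of those components is the usual one for sparse random graphs (Erdős & Rényi, 1960). For rectangles we use the digit-reversal sets of van der Corput (1935) and a shifting argument in the manner of Hochbaum and Maass (1985).

Section 2 gives the definitions, and Section 3 proves two facts about search trees. Section 4 treats stumps and Section 5 treats rectangles. Section 6 lists what remains open.

## 2. The Model

### 2.1. Basic Definitions

Let $\mathcal C$ be a class of boolean functions, $S$ a set of $n$ instances, and $\sigma$ an ordering of $S$. We write $M(\sigma,\mathcal C)$ for the least number of mistakes that a deterministic learner who knows $\sigma$ can guarantee against every target in $\mathcal C$. Its minimum and maximum over $\sigma$ are $M_{\rm best}(S,\mathcal C)$ and $M_{\rm worst}(S,\mathcal C)$. The corresponding quantity for a learner who orders $S$ adaptively is $M_{\rm sd}(S,\mathcal C)$.

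The class $\mathcal D_d$ of *stumps* consists of the thresholds $[x_i\ge a]$ on $\mathbb R^d$ and their complements. The class $\mathcal R$ consists of the axis-parallel rectangles in the plane.

A *random sample* is a set of $n$ independent uniform points of $[0,1)^d$. Only the order of the values in each coordinate matters, so our results hold for any independent continuous coordinates. The target may depend on both the sample and the sequence.

"With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in $d$. Logarithms are to base 2, and implied constants are absolute.

### 2.2. Advice

It is convenient to let the learner read *advice*, that is, bits that depend on the target. The *cost* of such a learner is the number of its mistakes plus the number of bits it reads.

**LEMMA 1** *If some learner has cost at most $b$ on $\sigma$ for every target in $\mathcal C$, then $M(\sigma,\mathcal C)\le5b$.*

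**Proof:** Run one copy of the learner for each of the $2^b$ advice strings. Given $2^b$ experts, one of which makes at most $r$ mistakes, Weighted Majority makes at most $(r+b)/\log(4/3)$ mistakes (Littlestone & Warmuth, 1994). Here $r\le b$. ■

The labels that a threshold or a rectangle gives to $k$ known points cost $O(\log(k+1))$ bits. In particular, $M_{\rm worst}=O(\log n)$ for $\mathcal R$, and for $\mathcal D_d$ when $d\le n$. If a sequence is split into known subsequences, we may run a separate learner on each and add the costs.

We use Chernoff's bound in the following form (Mitzenmacher & Upfal, 2005, Theorem 4.4). A sum of independent indicators with mean at most $R/6$ is at least $R$ with probability at most $2^{-R}$.

## 3. Search Trees

### 3.1. Rank and Gaps

A leaf has *rank* 0. A node whose children have ranks $r\ne r'$ has rank $\max\{r,r'\}$, and a node whose children both have rank $r$ has rank $r+1$.

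Let $T^i_\sigma$ be the binary search tree obtained by inserting the $i$-th coordinates, assumed distinct, in the order $\sigma$. It has $n$ internal nodes and $n+1$ leaves. The optimal number of mistakes on $\sigma$ for thresholds in coordinate $i$ is exactly $\operatorname{rank}(T^i_\sigma)$ (Ben-David, Kushilevitz & Mansour, 1997, Theorem 2 and the example after it). Hence

$$M(\sigma,\mathcal D_d)\ge\max_i\operatorname{rank}(T^i_\sigma),$$

and a balanced tree gives $M_{\rm worst}=\Omega(\log n)$ for both of our classes.

A prefix of $\sigma$ cuts axis $i$ into open intervals, which we call *gaps*. A gap that contains $g$ points of $S$ becomes a subtree of $T^i_\sigma$ with $g+1$ leaves. Here a subtree means a node with all its descendants. Disjoint gaps give disjoint subtrees, even if they come from different prefixes.

Let $\ell_i(w)$ be the largest number of disjoint subtrees of $T^i_\sigma$ with at least $w$ leaves each.

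**LEMMA 2** *If $\operatorname{rank}(T^i_\sigma)\le r$, then $\sum_{s\ge0}2^s\ell_i(2^s)\le2(r+1)(n+1)$.*

**Proof:** A node has at most one child of its own rank. Joining each node to that child partitions the tree into downward paths. For such a path $P$, let $\nu(P)$ be the number of leaves in the subtree of its top node. A branch meets at most $r+1$ paths, so $\sum_P\nu(P)\le(r+1)(n+1)$.

The roots of disjoint subtrees lie on different paths. So $\ell_i(w)$ is at most the number of paths with $\nu(P)\ge w$. Finally, the powers of two up to $\nu(P)$ sum to less than $2\nu(P)$. ■

### 3.2. Sweeps

Call a sequence of reals a *$\Lambda$-sweep* if the line can be cut into intervals, each containing at most $\Lambda$ terms, so that the first terms of the nonempty intervals arrive from left to right.

**LEMMA 3** *Thresholds can be learned on a $\Lambda$-sweep at cost $O(\log(2\Lambda))$.*

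**Proof:** Predict 0 until the first mistake, and say that it occurs in the interval $I$. All terms to the right of $I$ are positive. Let $I'$ be the nearest nonempty interval to the left of $I$, if there is one. Its first term has already arrived and was negative, so all terms to the left of $I'$ are negative. Read the labels of the at most $2\Lambda$ terms in $I'\cup I$ from the advice. ■

## 4. Decision Stumps

### 4.1. Arbitrary Point Sets

We begin with two simple facts. The first is that stumps are easy for an adaptive learner on every set.

**CLAIM 1** *For every finite $S\subset\mathbb R^d$, $M_{\rm sd}(S,\mathcal D_d)\le2\log d+3$.*

**Proof:** The positive points form an upper set in one of $2d$ known linear orders of $S$. Initially all these orders are *live*.

The learner works in rounds. In each round it lists the unseen points as $p_1,p_2,\dots$ so that, for every $t$, the point $p_t$ is above $p_{t+1}$ in at least half of the live orders. This is possible because every tournament has a Hamiltonian path (Rédei, 1934). Along this list it predicts 1 until the first mistake, and then 0 until the second.

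At the second mistake, some $p_t$ is negative and $p_{t+1}$ is positive. This refutes at least half of the live orders and ends the round. So at most $\log(2d)$ rounds are completed, and an unfinished round has at most one mistake. ■

The second fact is that a good fixed order need not exist.

**CLAIM 2** *For every $h\ge1$ there is a planar set $S_h$ of $n=4^h$ points such that, for every ordering $\sigma$, one of $T^1_\sigma,T^2_\sigma$ has rank at least $h/20-1$.*

**Proof:** Let $\pi$ map $0,1,2,3$ to $1,3,0,2$, and let

$$S_h=\Big\{\Big(\sum_su_s4^{-s},\ \sum_s\pi(u_s)4^{-s}\Big):u\in\{0,1,2,3\}^h\Big\}.$$

The points whose words $u$ have a given prefix form a *cluster*. They are consecutive on both axes. A cluster of size $4w$ consists of four clusters of size $w$, no two of which are adjacent on both axes.

Consider the moment when $\sigma$ first enters a second one of these four. On one of the axes, an untouched cluster then lies between the two that were entered. This gives a gap with at least $w$ points inside the span of the large cluster.

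Hence $\ell_1(w)+\ell_2(w)\ge n/(4w)$ for $w=1,4,\dots,4^{h-1}$. If both ranks are at most $r$, Lemma 2 gives $hn/4\le4(r+1)(n+1)\le5(r+1)n$. ■

### 4.2. A Sequence for Random Points

The sequence has two parts. The first subdivides almost all of every axis into pieces with $2^{O(d)}$ points. The second sorts the exceptional pieces, which turn out to be nearly independent of one another. Until Theorem 1, assume that $5\le d\le(\log n)/100$.

Let $K$ be the largest integer for which $w=n/(2\cdot4^{dK})$ is at least $2^{10d}$. Then $w<2^{12d}\le n^{1/8}$. On each axis define the following *zones*:

- For $0\le k\le K$, the zone $Z_k=[2^{-k-1},2^{-k})$ is cut into $N_k=4^{d(K-k)}$ equal *blocks*.
- The zone $Z_{-1}=[0,1/2)$ is cut into $N_{-1}=N_0$ equal blocks.

The overlap is intended: the left half of an axis will be traversed twice, first coarsely and then finely. The blocks of $Z_{-1}$ and $Z_0$ are called *cells*. They cut each axis into $Q=n/w$ equal intervals. Put $\Lambda=4d\cdot4^d$.

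*The first part.* For $k=K-1,\dots,0,-1$, and for each axis $i$ in turn, the blocks $I$ of $Z_k$ on axis $i$ make one *request* each, from left to right.

- The request is for a sample point $x$ such that $x_i\in I$ and, for every $j\ne i$, $x_j$ lies in an *open* block of $Z_{k+1}$ on axis $j$.
- If such points exist, the one of least index is appended to $\sigma$. It becomes the *owner* of $I$ and a *guest* of the other $d-1$ blocks. Otherwise $I$ *fails*.
- A block is open if it has fewer than $\Lambda$ guests, and it either has an owner or is the single block of $Z_K$.

The *territory* of the request is the set $\{x:x_i\in I,\ x_j\in Z_{k+1}\text{ for }j\ne i\}$. The territories are pairwise disjoint. Indeed, for $k\ge0$ a point of the territory has one coordinate in $Z_k$ and the rest in $Z_{k+1}$, while for $k=-1$ it has exactly $d-1$ coordinates in $Z_0$. Their total volume is at most

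$$d2^{-d}+\frac{d2^{1-2d}}{1-2^{-d}}<\frac14 .$$

The procedure *gives up* before a request if fewer than $n/2$ sample points lie outside the earlier territories, or if more than half the blocks of some zone on some axis have failed.

**LEMMA 4** *Suppose that at most $n/6$ specified sample points are placed arbitrarily and the others are random. Then any $s$ given blocks all fail with probability at most $e^{-s\sqrt w}$. Also, on a random sample, with high probability the procedure does not give up.*

**Proof:** Consider a request from $Z_k$. Condition on which sample points lie in the earlier territories, and on their positions. This determines the run so far, and whether the request is made. Suppose that it is.

On each axis, $Z_{k+1}$ receives at most $dN_k$ guests. So at most $dN_k/\Lambda\le N_{k+1}/4$ of its blocks have $\Lambda$ guests. At most half of its blocks have failed, so the open ones have total length at least $|Z_{k+1}|/4=2^{-k-4}$. The requested region therefore has volume at least $2^{-(k+4)d}/N_k$.

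At least $n/3$ random points remain. They are independent and uniform outside the earlier territories. So the request fails with conditional probability at most $e^{-\lambda_k}$, where

$$\lambda_k=\frac{n\,2^{-(k+4)d}}{3N_k}\ge\frac{2w}{3}\,2^{-4d}\ge\sqrt w .$$

Multiplying these bounds proves the first statement.

For the second, note that $\lambda_kN_k\ge n2^{-(K+3)d}/3=\sqrt{2nw}\,2^{-3d}/3\ge\sqrt n$. More than half the blocks of a given zone on a given axis therefore fail with probability at most $2^{N_k}e^{-\lambda_kN_k/2}\le e^{-\sqrt n/4}$. There are $O(\log n)$ pairs of a zone and an axis. Finally, by Hoeffding's inequality, the territories contain more than $n/2$ points with probability at most $e^{-n/8}$. ■

Say that a cell on axis $i$ *contains* a point if it contains the point's $i$-th coordinate. A cell is *bad* if it has failed or if it contains more than $16w$ sample points.

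Let $\Gamma$ be the graph whose vertices are the bad cells of all axes and the sample points. A bad cell is joined to the points it contains and to the bad cells next to it on its axis.

**LEMMA 5** *With high probability, every component of $\Gamma$ has at most one cycle.*

**Proof:** A connected graph with two cycles contains one of three configurations: two vertices joined by three internally disjoint paths, two cycles sharing one vertex, or two disjoint cycles joined by a path. Each of these consists of a path and two further edges between its vertices. We bound the expected number of such subgraphs of $\Gamma$.

Suppose that the path has $s$ cells and $r$ points. Points are never adjacent, so $r\le s+1$. For given $s$ there are at most $2^{s+1}(2s+1)^4$ shapes.

Fix a shape with $f$ cell–cell edges and $g$ cell–point edges, so that $f+g=s+r+1$. The cell–cell edges divide the cells into $s-f$ paths. Hence the cells can be chosen in at most $(dQ)^{s-f}2^f\le d^sQ^{s-f}$ ways. The points can be chosen in at most $n^r$ ways, and the $g$ containments hold with probability at most $Q^{-g}$. The product of these three numbers is $d^sw^r/Q$.

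Now condition on the positions of the $r\le dQ+1\le n/6$ chosen points. If all $s$ cells are bad, one of two events occurs:

- At least half of them fail. By Lemma 4 this has probability at most $2^se^{-s\sqrt w/2}$.
- At least half of them contain more than $16w$ points. The other $n-r$ points then have at least $8sw-dr\ge6sw$ incidences with the $s$ cells. This count is a sum of independent indicators, one for each point and axis, with mean at most $sw$. So the event has probability at most $2^{-6sw}$.

The two probabilities sum to at most $3^se^{-s\sqrt w/2}$. Since $w\ge2^{10d}$, the expected number of subgraphs is at most

$$\frac wQ\sum_{s\ge1}2^{s+1}(2s+1)^4\big(3dw\,e^{-\sqrt w/2}\big)^s=O(w/Q)=O(n^{-3/4}).\qquad ■$$

*The second part.* A *run* is a maximal sequence of consecutive bad cells on an axis. Delete one cell–point edge from each cycle of $\Gamma$, and contract each run to a vertex. By Lemma 5 the result is a forest on runs and points, and each run has lost at most one of its points.

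There is an ordering of the sample in which the neighbors of every run appear in increasing order along that run's axis. To build it, root each tree and visit its runs in order of distance from the root. When a run is visited, at most one of its neighbors has been placed, and the others can be inserted before and after that one. Isolated points are placed anywhere.

We append the points not used in the first part to $\sigma$ in this order.

**THEOREM 1** *For every $d\ge1$, a random sample $S$ satisfies $M_{\rm best}(S,\mathcal D_d)=O(d)$ with high probability.*

**Proof:** If $d>(\log n)/100$, the target can be described with $O(d)$ bits. If $d<5$, add random dummy coordinates. So we may use the sequence above, and assume that the procedure does not give up and that the conclusion of Lemma 5 holds.

The learner reads the relevant axis $i$ and the orientation from the advice. It remains to learn a threshold on axis $i$.

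Every point of the first part is an owner or a guest on axis $i$. Split these points into three subsequences:

- the guests of $Z_K$, which number at most $\Lambda$;
- the owners in $Z_{-1}$, which arrive in increasing order;
- the owners and guests of the blocks of $Z_{K-1},\dots,Z_0$.

In the last subsequence, the owners arrive from left to right, and each block receives its owner before its at most $\Lambda$ guests. So all three subsequences are $(\Lambda+1)$-sweeps. By Lemma 3 they cost $O(\log\Lambda)$.

After the first part, let $I$ be the last cell with a negative owner and $I'$ the first cell with a positive owner. Only labels in the cells from $I$ to $I'$ can still be unknown. If $I$ or $I'$ does not exist, this range extends to the end of the axis.

All cells of the range other than $I$ and $I'$ have failed, so its bad cells belong to a single run. Their remaining points arrive in increasing order, with at most one exception, and cost at most two mistakes. The range has at most two other cells. These hold at most $32w$ points and cost $O(\log w)$.

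The total cost is $O(\log\Lambda+\log w)=O(d)$, and Lemma 1 applies. ■

### 4.3. A Matching Lower Bound

If all the ranks are small, then some long prefix of $\sigma$ avoids half of every axis, and the avoided parts have a short description. A random sample contains no such subset.

**THEOREM 2** *With high probability, every ordering $\sigma$ of a random sample satisfies $\max_i\operatorname{rank}(T^i_\sigma)=\Omega(\min\{d,\log n\})$.*

**Proof:** The ranks are at least 1, and coordinates may be ignored, so assume that $20\le d\le\log n$. Suppose that all $d$ ranks are at most $r$, where $r+1\le\gamma d$ for a small constant $\gamma$.

Sum Lemma 2 over the axes and average over $0\le s\le d/4$. We obtain a power of two $w\le2^{d/4}$ such that, with $Q=\lfloor n/w\rfloor$,

$$\sum_i\ell_i(w)\le\frac{8(r+1)(n+1)}{w}\le16\gamma dQ .$$

On each axis, cut the sorted positions $1,\dots,n$ in a fixed way into $Q$ blocks of between $w$ and $2w$ positions. Let $P$ consist of the first $t=\lfloor Q/4\rfloor$ points of $\sigma$. For large $n$ we have $Q\le5t$ and $n\le10wt$.

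Call a block *empty* if it holds no point of $P$. Different maximal runs of empty blocks lie in different gaps. So there are at most $16\gamma dQ$ such runs on all axes together. We bound the probability that the sample has any $t$-element subset $P$ with this property.

The first and last blocks of the runs determine which blocks are empty. If $\gamma$ is small enough, the number of possibilities is at most

$$\binom{dQ}{\le16\gamma dQ}^2\le2^{dQ/20}\le2^{dt/4}.$$

The number of sets $P$ is at most $\binom nt\le(10ew)^t\le2^{5t+dt/4}\le2^{dt/2}$.

Fix both choices. On each axis the at most $t$ nonempty blocks cover at most $2wt\le n/2$ positions. The $d$ sorted orders are independent uniform permutations, so $P$ falls into these blocks on all axes with probability at most $2^{-dt}$.

The total probability is thus at most $2^{-dt/4}$. Since $t\ge n^{3/4}/10$, a sum over the $O(\log n)$ values of $w$ finishes the proof. ■

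**COROLLARY 1** *For $1\le d\le n$, a random sample $S$ satisfies $M_{\rm best}(S,\mathcal D_d)=\Theta(\min\{d,\log n\})$ with high probability. The same estimate holds for $\min_\sigma\max_i\operatorname{rank}(T^i_\sigma)$.*

## 5. Rectangles

From now on $S$ is a random sample in the plane and $n$ is large.

### 5.1. A Lower Bound

Unlike a stump, a rectangle can isolate a small and badly arranged part of the sample.

**THEOREM 3** *With high probability, $M_{\rm best}(S,\mathcal R)=\Omega(\log\log n)$.*

**Proof:** Choose $k=4^h$ with $\sqrt{\log n}\le k<4\sqrt{\log n}$. Sort $S$ by $x$ and take $\lfloor n/k\rfloor$ disjoint groups of $k$ consecutive points. The orders of the groups by $y$ are independent uniform permutations, and $k!=n^{o(1)}$. So with high probability some group is ordered like $S_h$.

Every threshold on this group, extended by 0 to the rest of $S$, is realized by a rectangle. Apply Claim 2 to the order that $\sigma$ induces on the group. ■

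### 5.2. Digit-Reversal Patterns

Let $q=\lceil(\log n)^{1/3}\rceil$ and $m=2^q$. Write $x_1,x_2,\dots$ and $y_1,y_2,\dots$ for the base-$m$ digits of a point $(x,y)$, and put $x_0=y_0=0$. An *$(i,j)$-box* is obtained by fixing $x_1,\dots,x_i$ and $y_1,\dots,y_j$. Its *depth* is $i+j$.

For an $(i,j)$-box $B$ and a word $u\in\{0,\dots,m-1\}^r$, let $B[u]\subseteq B$ be the box in which $x_{i+1},\dots,x_{i+r}$ spell $u$ and $y_{j+1},\dots,y_{j+r}$ spell $u$ backwards. An *$r$-pattern* in $B$ consists of one point from each $B[u]$, in lexicographic order of $u$.

Let $B'\subseteq B$ be a box that is deeper than $B$ by $h\le r$. It fixes a prefix and a suffix of $u$ of total length $h$. So the points of the pattern that lie in $B'$ form an $(r-h)$-pattern in $B'$. In particular, the pattern meets $B'$.

**LEMMA 6** *Rectangles can be learned on an $r$-pattern with at most $6r+2$ mistakes.*

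**Proof:** The points arrive in increasing order of $x$. Their order by $y$ is that of the *values* $v(u)=\sum_su_sm^{s-1}$.

Predict 0 until the first mistake, at the word $f$, and disregard all words before $f$. Until the sequence passes the right edge of the target, the positive words are those with $\theta_1\le v(u)<\theta_2$, for some integers $\theta_1,\theta_2\ge0$. On each word, predict the label of the earlier word whose value is nearest from below, or 0 if there is none.

Call $u$ a *record* for $\theta$ if $v(u)\ge\theta$ and no earlier word has its value in $[\theta,v(u))$. Before the right edge is passed, every mistake is made on a record for $\theta_1$ or $\theta_2$. We show that each $\theta$ has at most $3r$ records after $f$. So after $6r+1$ further mistakes the learner knows that the edge has been passed, and it predicts 0 from then on.

Let $W_s$ be the set of words after $f$ that first differ from $f$ at position $s$. These sets arrive in the order $W_r,\dots,W_1$. Fix a nonempty $W_s$. Let $s'$ be the least index above $s$ with $W_{s'}$ nonempty, or $s'=r$ if there is none.

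Every record in $W_s$ has its value in $[\theta,\theta+m^{s'})$. This is trivial if $s'=r$. Otherwise it holds because the values of $W_{s'}$ include a whole residue class modulo $m^{s'}$ within $[0,m^r)$.

Split $W_s$ into families:

- $F_s$ contains the words with $u_s\ge f_s+2$.
- For $s<t\le s'$, $F_t$ contains the words with $u_s=f_s+1$ whose first nonzero letter after position $s$ is $u_t$.
- $F_*$ contains the rest.

The values in $F_*$ are congruent modulo $m^{s'}$, so $F_*$ has at most one record. For $s\le t\le s'$, the values in $F_t$ are congruent modulo $m^{t-1}$. Lowering $u_t$ by one gives an earlier word of $W_s$, of value $v(u)-m^{t-1}$. A record in $F_t$ therefore has its value in $[\theta,\theta+m^{t-1})$, and again there is at most one.

So $W_s$ has at most $s'-s+2$ records. Over the nonempty sets $W_s$, these numbers sum to at most $3r$. ■

### 5.3. The Sequence

Let $N=\lfloor\log_mn\rfloor$, so that $N\le q^2$. Let $E$ be the largest multiple of $2q$ that is at most $N-40q$. The sequence has *stages* $e=2q,4q,\dots,E$. Stage $e$ is meant to narrow each edge of the target from a box of depth $e-2q$ to a box of depth $e$.

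In each stage we divide the aspect ratios into groups, which play the role of the axes in Section 4.2. Aspect ratios close to a boundary between groups gain nothing from the stage, so the boundaries move from one stage to the next.

Fix a stage $e$. Let $g$ be the power of two with $(N-e)/10<g\le(N-e)/5$, and note that $g>4q$. Define *cuts*

$$0=t_0<t_1<\dots<t_D=e+1,$$

where $t_1,\dots,t_{D-1}$ are the integers in $[g,e-g]$ that are congruent to $e/2$ modulo $g$. If $e<2g$, then $D=1$. Put $k_\alpha=t_\alpha-t_{\alpha-1}-1$. We have $D\le q$ and $2q\le k_\alpha<2g$.

For $1\le\alpha\le D$, a *tile of type $\alpha$* is a $(t_{\alpha-1},\,e+1-t_\alpha)$-box. It has depth $e-k_\alpha$. Its *color* is the sum of its last fixed $x$-digit and its last fixed $y$-digit:

$$\chi_\alpha=\big(x_{t_{\alpha-1}}+y_{e+1-t_\alpha}\big)\bmod m .$$

Every point lies in one tile of each type, and so has $D$ colors.

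To *serve* a tile $B$ of type $\alpha$ with *defect* $\delta$ and *host color* $c$ is to append a $(k_\alpha-\delta)$-pattern in $B$, made of sample points whose other $D-1$ colors all equal $c$. The stage has two steps.

1. For $\delta=2q-1,\dots,1,0$, serve every tile of color $\delta$, of every type, with defect $\delta$ and host color $\delta+1$.
2. Serve every tile of nonzero color with defect 0 and host color 0.

After stage $E$, append the remaining points in any order. If a point is appended more than once, we keep only its first occurrence. The learner can simulate the later ones.

**LEMMA 7** *With high probability, all the patterns can be chosen so that the following holds. For every stage $e$ and every $0\le\delta<2q$, each box of depth $e-\delta$ receives at most $m^4$ points from the patterns of that stage with defect at least $\delta$.*

**Proof:** A *batch* consists of all the requested points with a given stage $e$, type $\alpha$, defect $\delta$ and host color $c$. Fix a batch and write $k=k_\alpha$.

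The box $B[u]$ leaves the $x$-digit of $\chi_\beta$ free for $\beta>\alpha$, and it leaves the $y$-digit free for $\beta<\alpha$. So each point of the batch is requested from a set of area

$$\rho=m^{-(e-k)-2(k-\delta)-(D-1)}\ge m^{-e-3g}\ge m/n .$$

These sets are pairwise disjoint.

Give each sample point an independent uniform mark in $[0,1]$. A point is a *candidate* for a request if it lies in the requested set and its mark is at most $m/(n\rho)$. A request has no candidate with probability $(1-m/n)^n\le\exp(-m)$. There are at most $q^{O(1)}m^E\le n$ requests in all, and $m/\log n\to\infty$. So with high probability every request has a candidate, and we choose one.

All the sets of the batch lie in the set $U$ defined by the equations

$$x_s=y_{e+1-\delta-s}\quad(t_{\alpha-1}<s<t_\alpha-\delta),\qquad\qquad\chi_\beta=c\quad(\beta\ne\alpha).$$

No digit occurs in two of these equations. Let $G$ be an $(i,j)$-box with $i+j=e-\delta$. It cannot fix both digits in any of the $k-\delta$ equations of the first kind. It fixes both digits of $\chi_\beta$ only if $t_{\beta-1}\le i<t_\beta$, which holds for just one $\beta$. Hence $U\cap G$ has area at most

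$$m^{-(e-\delta)-(k-\delta)-(D-2)}=m\rho .$$

The expected number of the batch's candidates in $G$ is therefore at most $m^2$. There are at most $n$ pairs of a batch and a box $G$. By Chernoff's bound, with high probability the number of candidates is at most $m^3$ for every pair.

Finally, a stage has at most $D(2q+1)\le m$ batches, and every box lies in a box of each smaller depth. ■

### 5.4. The Learner

**THEOREM 4** *With high probability, $M_{\rm best}(S,\mathcal R)=O((\log n)^{2/3}\log\log n)$.*

**Proof:** We give a learner of cost $O(q^2\log q)$ for the sequence above. Besides the conclusion of Lemma 7, we assume two events of high probability. Any two sample points differ by more than $n^{-3}$ in both coordinates. Also, by Chernoff's bound, every box of depth $E$ contains at most $m^{43q}$ sample points.

*Reduction to two edges.* We may take the target to be $[a',a)\times[b',b)$, with endpoints that are dyadic rationals of $O(\log n)$ bits. The learner predicts 0 until it finds a positive point $p$. It then simulates what follows from the beginning of the sequence.

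Let $z$ be a dyadic rational in $[a',a]$ with the smallest denominator, say $2^h$. All of $[a',a]$ is within $2^{-h}$ of $z$. So $p$ and $O(\log\log n)$ bits of advice determine $z$. Each nonempty part into which $z$ cuts $[a',a)$ lies in a dyadic interval with endpoint $z$, of which it covers more than half. Another $O(\log\log n)$ bits give these intervals.

Do the same on the other axis. The target is now cut into at most four pieces, which lie in known disjoint rectangles, and we run a separate learner for each. Consider the piece

$$\{(x,y)\in I\times J:\ x<a,\ y<b\}.$$

Here $I$ and $J$ are known dyadic intervals. After decreasing $a$ and $b$ slightly, we may assume that they lie in the upper halves of $I$ and $J$. The other pieces differ only in the directions of the inequalities.

*Boxes around an edge.* Let $j$ satisfy $m^{-j-1}<|J|\le m^{-j}$. The lower half of $J$ contains an interval $J_0$ obtained by fixing $j+1$ digits. Once the label of a point with $y\in J_0$ has been seen, the learner knows on which side of $a$ the point lies.

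For $c\ge j$, let $G_c$ be the $(c-j,j)$-box that contains $\{a\}\times J$. For $c<j$, let $G_c$ be the $(0,c)$-box that contains it. Passing from $G_c$ to $G_{c+1}$ takes one digit, that is, $q$ bits. A point outside $G_c$ either has $y\notin J$ or lies on a known side of $a$.

Define $i$ and the boxes $H_c$ around $I\times\{b\}$ in the same way, with the axes exchanged. If the learner knows $G_c$ and $H_{c'}$, then it knows the label of every point outside their union.

It is thus enough to give, for each of the two edges, a procedure that keeps track of one of its boxes and predicts the label of every point arriving in the current box. We describe it for the boxes $G_c$. The procedure enters stage $e$ knowing $G=G_{e-2q}$, and it must leave knowing $G_e$.

*Early stages.* If $e\le j$, then $G_e$ is already known. By Lemma 7 it receives at most $m^4$ points during the stage, and their labels cost $O(q)$.

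*Bad stages.* A stage with $e>j$ is *bad* if some cut lies in $(e-j-2q,\,e-j]$. In a bad stage the procedure reads $G_e$ from the advice at once, using $2q^2$ bits, and continues as in an early stage.

The cut $t_0=0$ makes at most one stage bad, and $t_D$ makes none. Any other cut can make a stage bad only if $(e/2-j)\bmod g<2q$. Over the stages with a given $g$, the number $e/2$ moves in steps of $q$ through an interval of length at most $5g/2$. So only $O(1)$ of these stages are bad. Since $g$ takes $O(\log q)$ values, the bad stages cost $O(q^2\log q)$ in total.

*Good stages.* In every remaining stage, some $\alpha$ satisfies $t_{\alpha-1}\le e-j-2q$ and $t_\alpha>e-j$. Then $G$ lies in a single tile $B$ of type $\alpha$.

Suppose that $B$ is served with defect $\delta$. The points of this pattern in $G$ form a $(2q-\delta)$-pattern, on which Lemma 6 makes $O(q)$ mistakes. They meet every $(e-\delta-j-1,\,j+1)$-box in $G$ whose vertical side is $J_0$. Their labels therefore confine $a$ to the horizontal sides of at most two such boxes. Another $q+1$ bits give $G_{e-\delta}$. In short, a pattern of defect $\delta$ serving $B$ is handled at cost $O(q)$ and reveals $G_{e-\delta}$.

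The other points that arrive in $B$ serve tiles of other types, and we call them guests. They arrive only when the host color equals the color $\chi$ of $B$. There are three cases.

- *$\chi=0$.* Step 1 serves $B$ with defect 0 and reveals $G_e$. The guests arrive in Step 2, and at most $m^4$ of them lie in $G_e$. Their labels are read from the advice.
- *$1\le\chi\le2q$.* The box $G_{e-\chi}$ is known before any guest arrives. It is revealed by the pattern of defect $\chi$ if $\chi<2q$, and it is $G$ itself if $\chi=2q$. One more digit gives $G_{e-\chi+1}$. The guests belong to patterns of defect $\chi-1$, so at most $m^4$ of them lie in this box, and their labels are read from the advice. Step 2 then serves $B$ and reveals $G_e$.
- *$\chi>2q$.* There are no guests, and Step 2 reveals $G_e$.

In each case the stage costs $O(q)$.

*The total.* There are $O(q)$ stages, so the early and good stages together cost $O(q^2)$. After the last stage, the labels of the at most $m^{43q}$ sample points in $G_E$ cost another $O(q^2)$. With the bad stages, the procedure costs $O(q^2\log q)$.

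The procedure for the boxes $H_c$ is the same, with one change. A stage with $e>i$ is bad if some cut lies in $(i,\,i+2q]$, and otherwise $H_{e-2q}$ lies in a single tile. The cut $t_D$ makes at most one stage bad, and $t_0$ makes none. Any other cut requires $(e/2-i-1)\bmod g<2q$, so again there are $O(\log q)$ bad stages. Lemma 1 completes the proof. ■

## 6. Discussion

On random points, a sequence fixed in advance can keep much of the advantage of self-directed learning. For stumps it removes the dependence on the sample size entirely, at a price that is linear in the dimension. We have made no attempt to optimize the constants, and it would be interesting to know the smallest rank attainable for two random keys.

For rectangles, the exact order of growth remains open. The lower bound uses only one small accident of the sample. The upper bound loses in two places: it pays for every digit of a pattern, and in each stage it abandons the aspect ratios near a cut. We do not know whether a bound polynomial in $\log\log n$ holds, or whether $M_{\rm best}$ remains sublogarithmic for boxes in every fixed dimension.

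## References

J. Beck, (1991). "An Algorithmic Approach to the Lovász Local Lemma. I", *Random Structures & Algorithms*, Vol. 2, pp. 343–365.

S. Ben-David, E. Kushilevitz, & Y. Mansour, (1997). "Online Learning versus Offline Learning", *Machine Learning*, Vol. 29, pp. 45–63.

H. Black, K. G. Larsen, A. Mazumdar, B. Saha, & G. So, (2025). "Actively Learning Halfspaces without Synthetic Data", arXiv:2509.20848.

Z. Chase, S. Hanneke, S. Moran, & J. Shafer, (2025). "Optimal Mistake Bounds for Transductive Online Learning", arXiv:2512.12567.

J. G. van der Corput, (1935). "Verteilungsfunktionen I", *Proc. Akad. Wet. Amsterdam*, Vol. 38, pp. 813–821.

P. Devulapalli & S. Hanneke, (2024). "The Dimension of Self-Directed Learning", Proceedings of *ALT 2024*; arXiv:2402.13400.

I. Diakonikolas, V. Kontonis, C. Tzamos, & N. Zarifis, (2023). "Self-Directed Linear Classification", Proceedings of *COLT 2023*; arXiv:2308.03142.

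P. Erdős & A. Rényi, (1960). "On the Evolution of Random Graphs", *Publ. Math. Inst. Hungar. Acad. Sci.*, Vol. 5, pp. 17–61.

S. A. Goldman, R. L. Rivest, & R. E. Schapire, (1993). "Learning Binary Relations and Total Orders", *SIAM Journal on Computing*, Vol. 22, pp. 1006–1034.

S. A. Goldman & R. H. Sloan, (1994). "The Power of Self-Directed Learning", *Machine Learning*, Vol. 14, pp. 271–294.

S. Hanneke, S. Moran, & J. Shafer, (2023). "A Trichotomy for Transductive Online Learning", Proceedings of *NeurIPS 2023*.

D. S. Hochbaum & W. Maass, (1985). "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI", *Journal of the ACM*, Vol. 32, pp. 130–136.

N. Littlestone, (1988). "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm", *Machine Learning*, Vol. 2, pp. 285–318.

N. Littlestone & M. K. Warmuth, (1994). "The Weighted Majority Algorithm", *Information and Computation*, Vol. 108, pp. 212–261.

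M. Mitzenmacher & E. Upfal, (2005). *Probability and Computing*. Cambridge University Press.

L. Rédei, (1934). "Ein kombinatorischer Satz", *Acta Litt. Sci. Szeged*, Vol. 7, pp. 39–43.
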